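# Variance Reduction Under Relative Smoothness With an Optimal Logarithmic Dependence on the Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced methods with Bregman steps are usually analyzed through the smoothness constant $M$ of the components in a norm. Full-gradient methods need only the constant $L\le M$ of smoothness relative to the distance generating function, which can be arbitrarily smaller. We give an incremental method for convex composite finite sums that replaces the factor $M$ in the guarantees of SAGA-BB by $L(1+\log(M/L))$, under the same smoothness hypotheses. With $n$ components and initial Bregman distance $R$, it reaches accuracy $\epsilon$ after
$$O\Big(n\log\frac{LR}{\epsilon}+\Big(1+\log\frac ML\Big)\frac{LR}{\epsilon}\Big)$$
gradient evaluations. It converges linearly under generalized strong convexity. For polynomial distance generating functions, $M$ may be infinite. A lower bound for randomized algorithms shows that the factor $\log(M/L)$ is necessary in general.

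## 1 Introduction

Regularized empirical risk minimization leads to the problem
$$\min_x\ F(x):=f(x)+h(x),\qquad f:=\frac1n\sum_{i\in[n]}f_i, \tag{1}$$
where the $f_i$ are convex and differentiable and $h$ is convex. For a differentiable function $g$, write
$$V_g(u,v):=g(u)-g(v)-\langle\nabla g(v),u-v\rangle .$$
The geometry is given by a distance generating function (DGF) $d$ that is 1-strongly convex in an arbitrary norm. Smoothness of the components can then be measured in two ways:
$$V_{f_i}(u,v)\le \frac M2\|u-v\|^2,\qquad V_{f_i}(u,v)\le L\,V_d(u,v). \tag{2}$$
The first inequality implies the second with $L=M$, so we take $L\le M$. For logarithmic and polynomial losses, $M/L$ is often very large or infinite. Throughout, $x^*$ is a solution, $x_0$ is the initial point, $R\ge V_d(x^*,x_0)$, and $\Delta:=F(x_0)-F(x^*)$.

**Variance reduction.** SVRG (Johnson and Zhang, 2013) and SAGA (Defazio et al., 2014) make the complexity additive, rather than multiplicative, in $n$ and the condition number. Accelerated variants use $\widetilde O(n+\sqrt{nMR/\epsilon})$ component gradients in general norms (Allen-Zhu, 2017; Lan et al., 2019). These analyses bound the second moment of a gradient estimator in the dual norm, and this is where $M$ enters.

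**Adaptive VR methods.** Xie et al. (2022) introduced SAGA-BB, which uses a stabilized Barzilai–Borwein (BB) step-size. Their analysis takes steps in $[1/(\alpha M),1/(9M)]$. It gives the complexity $O((n\Delta+\alpha MR)/\epsilon)$ in general norms, and $O((n+\alpha M/\mu)\log(1/\epsilon))$ with restarts in the strongly convex case. Jin et al. (2026) use relative smoothness of the average $f$ and nondecreasing safeguarded steps. Their variance bound still uses $M$, and their complexity remains linear in it. In Euclidean norms, Liu et al. (2022) and Rodomanov et al. (2024) remove the need to know the smoothness constant, but their bounds still grow polynomially with it.

**Relative smoothness.** The Bregman gradient method uses $O(nLR/\epsilon)$ component gradients, whatever $M$ is (Bauschke et al., 2017; Lu et al., 2018). In general it cannot be accelerated (Dragomir et al., 2022). The closest work on variance reduction in this setting is that of Dragomir et al. (2021). They analyze Bregman SAGA and SVRG under an additional assumption that compares the geometry at different points, and their step-size shrinks with the resulting gain factor. They identify the obstacle as the lack of translation invariance and homogeneity of Bregman divergences. Latafat et al. (2022) and Zhang (2024) study related methods, mainly for nonconvex problems.

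This leaves the following question: *can an incremental method keep the additive dependence on $n$ while paying essentially only for the relative constant $L$?*

### 1.1 Contribution

We show that it can, at the price of a logarithm, and that this price is necessary. Let $\ell:=1+\lceil\log_2(M/L)\rceil$.

- We replace the variance bound by a deterministic inequality for each component (Lemma 1). It uses a DGF made of copies of $d$, rescaled about the snapshot point.
- For convex problems we prove the complexity $O(n\log(LR/\epsilon)+\ell LR/\epsilon)$ (Theorem 1). Compared with SAGA-BB, the dependence on $M$ drops from linear to logarithmic, and the $n$-term becomes logarithmic in $1/\epsilon$. Note that $\ell L\le 2M$ always holds.
- Under generalized strong convexity we prove the complexity $O((n+\ell L/\mu)\log(LR/\epsilon))$ (Theorem 2). If $d$ is a polynomial of degree $p$, both theorems hold with $\ell=4+4\log_2p$, even when $M=\infty$.
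- We prove the lower bound $\Omega(\min\{n,\ell\}LR/\epsilon)$ when $M/L\ge(LR/\epsilon)^2$ (Theorem 3). It applies to randomized algorithms that know $d$ completely. A second lower bound covers all ratios $M/L$, up to a logarithm.

Our bounds count component gradients. Each step solves a data-free convex subproblem involving several copies of $d$, which can cost more than a standard Bregman step. Like the analyses of Xie et al. and Jin et al., ours requires known smoothness bounds.

## 2 Algorithm

We first construct the DGF used within an epoch and then state the method.

### 2.1 A Multiscale Distance Generating Function

Let $z$ be a snapshot. The correction $\nabla f_i(y)-\nabla f_i(z)$ accumulates curvature along the whole segment from $z$ to $y$. A Bregman step sees only the curvature of $d$ along the step itself, which may be much smaller. We therefore include the curvature at every dyadic scale of the segment:
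$$\psi_z(x):=\sum_{j=0}^{J}2^j\,V_d\big(z+2^{-j}(x-z),\,z\big). \tag{3}$$
We use either of two settings.

- **(a)** If $M<\infty$, take $J=\lceil\log_2(M/L)\rceil$ and $\ell=J+1$.
- **(b)** If $d$ is a polynomial of degree $p$, take $J=\infty$ and $\ell=4+4\log_2p$. Here $M=\infty$ is allowed.

In setting (b), split $V_d(z+s,z)=\sum_{k=2}^pP_k(s)$ into homogeneous parts. The series (3) converges coefficientwise to the polynomial $\psi_z(z+s)=\sum_{k=2}^pP_k(s)/(1-2^{1-k})$.

### 2.2 Multiscale Variance Reduction

The method queries a component at the midpoint of the snapshot and the current iterate, and it doubles the usual correction.

> **Algorithm 1.**
>
> **Input:** $x_0$, $L$, $J$, $\ell$, a constant $\alpha\ge2$, and sequences $\lambda_t\ge0$, $\nu_t>0$.
>
> **Initialize:** $z_0=\arg\min_x\{\langle\nabla f(x_0),x\rangle+h(x)+LV_d(x,x_0)\}$ and $\rho:=V_d(\cdot,z_0)$.
>
> **For** $t=1,2,\dots$:
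>
> 1. Set $z=z_{t-1}$ and $s_0=0$. Compute $\nabla f(z)$.
> 2. Choose $\eta_t\in[\frac1{\alpha L},\frac1{2L}]$ by any rule based on the past. Set $m_t=\lceil2\ell/(\eta_t\nu_t)\rceil$.
> 3. For $k=1,\dots,m_t$, compute
> $$v_k=\arg\min_x\Big\{\langle s_{k-1}+\nabla f(z),x\rangle+kh(x)+2\lambda_t\rho\Big(\frac{z+x}2\Big)+\frac{\psi_z(x)}{\eta_t}\Big\}$$
> and $y_k=(z+v_k)/2$. Draw a fresh uniform index $i_k\in[n]$ and set
> $$g_k=\nabla f_{i_k}(y_k)-\nabla f_{i_k}(z),\qquad s_k=s_{k-1}+\nabla f(z)+2g_k+\lambda_t\nabla\rho(y_k).$$
> 4. Set $z_t=y_k$ for an independent uniform $k\in[m_t]$.

Step 2 admits, for example, the stable BB2 ratio of Xie et al. (2022), computed from the previous epoch and clipped to the interval. The steps need not be monotone. The guarantee comes from the interval, and $\alpha=2$ gives the best bound.

Several ingredients are known. Querying between the snapshot and the iterate comes from Katyusha and MiG (Allen-Zhu, 2017; Zhou et al., 2018). The inner loop is a form of dual averaging (Nesterov, 2009), which Song et al. (2020) combined with variance reduction. Growing epochs and decreasing regularization follow Allen-Zhu and Yuan (2016) and Allen-Zhu and Hazan (2016). To our knowledge, the DGF (3) and its use with the doubled correction are new.

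## 3 Theory in General Norms

### 3.1 Preliminary

Let $\mathbf E$ be a finite-dimensional normed space. Write $X=\operatorname{dom}h$, $\Omega=\operatorname{int}\operatorname{dom}d$ and $X^\circ=X\cap\Omega$.

**Assumption 1.**

1. The functions $h$ and $d$ are proper, closed and convex, with $X\subseteq\operatorname{dom}d$ and $x_0\in X^\circ$. Problem (1) has a solution $x^*$.
2. The function $d$ is differentiable on $\Omega$ and has no subgradient outside $\Omega$. Moreover, $V_d(u,v)\ge\frac12\|u-v\|^2$ for $u\in X$ and $v\in X^\circ$.
3. Each $f_i$ is convex and continuously differentiable on an open convex set containing $X$. The inequalities (2) hold for $u\in X$ and $v\in X^\circ$, with $0<L\le M$.

Item 2 covers every differentiable 1-strongly convex DGF on $\mathbf E$, as well as the entropy on the simplex. Assumption 1 and one of the settings (a), (b) are in force below.

We measure progress by
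$$\Gamma(x):=F(x)-F(x^*)+V_f(x^*,x)=\langle\nabla f(x),x-x^*\rangle+h(x)-h(x^*). \tag{4}$$
In particular, $\Gamma(x)\ge F(x)-F(x^*)\ge0$.

### 3.2 Convergence Analysis

The first lemma takes the place of the variance bound. All proofs are in the appendices.

**Lemma 1 (Multiscale Bound).** *Let $z,v\in X^\circ$, $u\in X$ and $y=(z+v)/2$. For every $i\in[n]$,*
$$\langle\nabla f_i(y)-\nabla f_i(z),\,y-u\rangle\le L\,V_{\psi_z}(u,v). \tag{5}$$
*Moreover,*
$$V_d(u,z)\le\psi_z(u)\le\ell\,V_d(u,z). \tag{6}$$

Thus $\psi_z$ is curved enough to absorb every possible sample, while the distance from the snapshot grows by a factor of at most $\ell$.

**Lemma 2 (One Epoch).** *Algorithm 1 is well defined, and its iterates lie in $X^\circ$. Conditionally on the history up to the choice of $\eta_t$, with $z=z_{t-1}$,*
$$\mathbb E\big[2\Gamma(z_t)+2\lambda_t\rho(z_t)+\lambda_tV_d(x^*,z_t)\big]\le\Gamma(z)+\lambda_t\rho(z)+\frac{\nu_t}2V_d(x^*,z)+\lambda_t\rho(x^*). \tag{7}$$

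**Theorem 1 (General Convex).** *Choose $\lambda_t=\nu_t=(2/3)^tL$. For every $S\ge0$,*
$$\mathbb E[F(z_S)]-F(x^*)\le2\,(2/3)^S LR .$$
*For $0<\epsilon\le LR$, expected error at most $\epsilon$ is reached at $S=\lceil\log_{3/2}(2LR/\epsilon)\rceil$, after at most*
$$(n+2)(S+1)+36\,\alpha\,\ell\,\frac{LR}{\epsilon}$$
*component gradient evaluations.*

Neither $R$ nor $\epsilon$ is an input to the method.

### 3.3 Strongly Convex Case

Suppose that, for some $\mu>0$,
$$\Gamma(x)\ge\mu V_d(x^*,x)\qquad\text{for all }x\in X^\circ. \tag{8}$$
By (4), this follows from the generalized strong convexity $V_f\ge\mu V_d$ of Xie et al. (2022). It also follows from the growth condition $F(x)-F(x^*)\ge\mu V_d(x^*,x)$ of Jin et al. (2026).

**Theorem 2 (Strongly Convex).** *Assume (8), and choose $\lambda_t=0$ and $\nu_t=\mu$. Then*
$$\mathbb E\big[\max\{F(z_S)-F(x^*),\ \mu V_d(x^*,z_S)\}\big]\le(3/4)^SLR .$$
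*For $\epsilon\le LR/2$, the gradient complexity is $O\big((n+\alpha\ell L/\mu)\log(LR/\epsilon)\big)$.*

### 3.4 Lower Bound

Consider randomized algorithms that know the norm, $d$, $h$, $x_0$ and all constants, and that have unlimited computation. A query $(i,x)\in[n]\times X$ returns $f_i(x)$ and $\nabla f_i(x)$. The output is any point of $X$.

**Theorem 3 (Lower Bound).** *Fix $n$, $0<L\le M<\infty$ and $R,\epsilon>0$, and let $\kappa=LR/\epsilon$. Suppose an algorithm makes at most $N$ queries and has expected error at most $\epsilon$ on every instance, of any dimension, that satisfies Assumption 1 and $V_d(x^*,x_0)\le R$.*

1. *If $2000\le\kappa\le\sqrt{M/L}$, then $N=\Omega\big(\min\{n,\log(M/L)\}\,\kappa\big)$.*
2. *If $Q:=\min\{\kappa,\sqrt{nMR/\epsilon}\}\ge10^4n$, then $N=\Omega\big(Q/\log(Q/n)\big)$.*

*The implied constants are absolute.*

When $\max\{n,2000\}\le\kappa\le\sqrt{M/L}$, the term $n\log\kappa$ in Theorem 1 is at most $\kappa\log(M/L)$. In this range the optimal complexity is therefore
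$$\Theta\Big(\min\Big\{n,\ \log\frac ML\Big\}\cdot\frac{LR}{\epsilon}\Big).$$
Algorithm 1 attains it when $\log(M/L)\le n$, and the full Bregman gradient method attains it otherwise. In particular, with an unrestricted DGF and no bound on $M$, no incremental method improves on full gradients in the worst case.

When $M$ is close to $L$ and $\kappa\gg n$, accelerated methods are faster than Algorithm 1. Part 2 shows that, for $Q\ge10^4n$, the better of their bound and ours is optimal up to logarithms. Our hard components are $M$-smooth on all of $\mathbf E$, as those methods require.

## 4 Examples

We report no experiments. Two standard problems illustrate the bounds.

**Logarithmic loss.** Let $f_i(x)=-\ln\langle a_i,x\rangle$ on the simplex in $\mathbb R^D$, with nonzero $a_i\ge0$. For $\epsilon\le1/2$, put $\delta=\epsilon/4$ and restrict to the points with all $x_j\ge\delta/D$. Mixing a solution with the uniform point shows that this raises the optimal value by at most $-\ln(1-\delta)\le\epsilon/2$.

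Take $d(x)=-\sum_j\ln x_j$, the $\ell_1$ norm, and uniform $x_0$. Jensen's inequality gives
$$\frac{\langle a_i,s\rangle^2}{\langle a_i,x\rangle^2}\le\sum_j\frac{s_j^2}{x_j^2},$$
so $L=1$. We may take $M=(D/\delta)^2$ and $R=D\ln(1/\delta)$. Theorem 1 gives
$$O\big(n\log(D/\epsilon)+D\epsilon^{-1}\log^2(D/\epsilon)\big)$$
gradient evaluations for all such data. With the same DGF, the term $MR/\epsilon$ in the SAGA-BB bound has order $D^3\epsilon^{-3}\log(1/\epsilon)$. The subproblems here are separable apart from one linear constraint.

**Quartic loss.** Let $f_i(x)=(\langle a_i,x\rangle-b_i)^4$ on $\mathbb R^D$, so that $M=\infty$. Take $d(x)=\frac14\|x\|_2^4+\frac12\|x\|_2^2$, a DGF of the type used by Lu et al. (2018). Comparing Hessians gives $L=24\max_i\|a_i\|_2^2\max\{\|a_i\|_2^2,b_i^2\}$. Setting (b) applies with $\ell=12$. The complexity is $O(n\log(LR/\epsilon)+LR/\epsilon)$, with no boundedness assumption on the iterates.

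## 5 Conclusion

Rescaling the DGF about the snapshot allows variance reduction with the relative smoothness constant. The norm constant enters only through a logarithm, and this logarithm is necessary in general. We leave open whether the same bounds can be attained with standard Bregman steps alone, or without knowing $L$.

## Appendix A: Proof of Lemma 1

For a differentiable convex function $g$, the three-point identity (Chen and Teboulle, 1993) gives
$$\langle\nabla g(a)-\nabla g(b),b-c\rangle=V_g(c,a)-V_g(c,b)-V_g(b,a)\le V_g(c,a). \tag{9}$$
Put $u^j=z+2^{-j}(u-z)\in X$ and $v^j=z+2^{-j}(v-z)\in X^\circ$. Then
$$v^1=y,\qquad v^j\to z,\qquad v^{j+1}-u^j=2^{-j}(y-u).$$
Apply (9) to $f_i$ with $(a,b,c)=(v^j,v^{j+1},u^j)$, and multiply by $2^j$:
$$\langle\nabla f_i(v^j)-\nabla f_i(v^{j+1}),y-u\rangle\le2^jV_{f_i}(u^j,v^j).$$
Summing over $j\ge1$, the left side telescopes. By continuity of $\nabla f_i$,
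$$\langle\nabla f_i(y)-\nabla f_i(z),y-u\rangle\le\sum_{j\ge1}2^jV_{f_i}(u^j,v^j). \tag{10}$$

Bregman divergences ignore affine terms and commute with affine substitutions. Hence
$$V_{\psi_z}(u,v)=\sum_{j=0}^J2^jV_d(u^j,v^j). \tag{11}$$
By (2), each term of (10) with $j\le J$ is at most $L$ times the corresponding term of (11). This proves (5) in setting (b). In setting (a), the remaining terms of (10) sum to at most
$$\sum_{j>J}2^j\,\frac M2\,4^{-j}\|u-v\|^2=2^{-J}\frac M2\|u-v\|^2\le LV_d(u,v).$$
This is $L$ times the unused term $j=0$ of (11), so (5) holds again.

For (6), let $P(\tau)=V_d(z+\tau(u-z),z)$, so that $\psi_z(u)=\sum_{j=0}^J2^jP(2^{-j})$. The term $j=0$ gives the lower bound. Since $P$ is convex and $P(0)=0$, we have $0\le P(\tau)\le\tau P(1)$ on $[0,1]$. This gives the upper bound in setting (a).

In setting (b), $P$ is a polynomial of degree at most $p$. The Markov brothers' inequality states that $\max_{[0,1]}|q'|\le2p^2\max_{[0,1]}|q|$ for every such polynomial $q$. Applying it twice gives $|P''|\le4p^4P(1)$ on $[0,1]$. Since $P(0)=P'(0)=0$, it follows that $P(\tau)\le2p^4\tau^2P(1)$. Therefore
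$$\psi_z(u)\le P(1)\sum_{j\ge0}\min\{1,2p^42^{-j}\}\le\big(\lceil\log_2(2p^4)\rceil+2\big)P(1)\le\ell P(1).\qquad\square$$

## Appendix B: Proof of Lemma 2

We omit the index $t$ from $\lambda,\nu,\eta,m$.

**The iterates exist.** Suppose $z\in X^\circ$. The objective defining $v_k$ is closed and convex with domain $X$. It is coercive, because $\psi_z(x)\ge\frac12\|x-z\|^2$ on $X$, $\rho\ge0$, and $h$ has an affine minorant. Thus a minimizer exists.

All terms other than $kh$ are finite and continuous at $z$, so the subdifferential sum rule applies. The term $j=0$ of (3) then forces $\partial d(v_k)\ne\emptyset$. Hence $v_k,y_k\in X^\circ$. The same argument applies to $z_0$, and induction covers all epochs.

**A pathwise inequality.** Define
$$A_k(x)=\langle\nabla f(z)+\lambda\nabla\rho(y_k),x-v_k\rangle+h(x)-h(v_k),\qquad B_k(x)=2\langle g_k,x-y_k\rangle,$$
and
$$\Psi_k=\psi_z/\eta+\sum_{j\le k}(A_j+B_j).$$
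We claim that $\Psi_k\ge0$ on $X$. This is clear for $k=0$. Up to an additive constant,
$$\Psi_{k-1}+A_k=\psi_z/\eta+kh+\langle s_{k-1}+\nabla f(z)+\lambda\nabla\rho(y_k),\cdot\rangle .$$
The gradient of $x\mapsto2\lambda\rho((z+x)/2)$ at $v_k$ is $\lambda\nabla\rho(y_k)$. The optimality condition for $v_k$ therefore says that $0\in\partial(\Psi_{k-1}+A_k)(v_k)$. Since $h$ is convex and $A_k(v_k)=0$, for every $x\in X$ we get
$$(\Psi_{k-1}+A_k)(x)\ge\Psi_{k-1}(v_k)+\frac1\eta V_{\psi_z}(x,v_k)\ge2L\,V_{\psi_z}(x,v_k)\ge-B_k(x).$$
The second step uses the induction hypothesis and $\eta\le1/(2L)$. The third is (5). This proves the claim.

Evaluate the claim at $x^*$, and use (6) and the choice of $m$:
$$-\frac1m\sum_{k=1}^m(A_k+B_k)(x^*)\le\frac{\ell}{\eta m}V_d(x^*,z)\le\frac\nu2V_d(x^*,z). \tag{12}$$

**Taking expectations.** The points $v=v_k$ and $y=y_k$ are fixed before $i_k$ is drawn. The conditional expectation of $-(A_k+B_k)(x^*)$ is thus
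$$\langle\nabla f(z),v-x^*\rangle+2\langle\nabla f(y)-\nabla f(z),y-x^*\rangle+h(v)-h(x^*)+\lambda\langle\nabla\rho(y),v-x^*\rangle .$$
Since $v=2y-z$, the first two terms equal
$$2\langle\nabla f(y),y-x^*\rangle-\langle\nabla f(z),z-x^*\rangle .$$
Convexity of $h$ gives
$$h(v)-h(x^*)\ge2[h(y)-h(x^*)]-[h(z)-h(x^*)].$$
Finally, $V_\rho=V_d$, so
$$\langle\nabla\rho(y),v-x^*\rangle=\langle\nabla\rho(y),y-x^*\rangle+\langle\nabla\rho(y),y-z\rangle\ge2\rho(y)+V_d(x^*,y)-\rho(x^*)-\rho(z).$$
By (4), the conditional expectation is at least
$$2\Gamma(y_k)-\Gamma(z)+\lambda\big[2\rho(y_k)+V_d(x^*,y_k)-\rho(x^*)-\rho(z)\big].$$
Take expectations in (12). Since $z_t$ is a uniformly chosen $y_k$, this gives (7). $\square$

## Appendix C: Proof of Theorem 1

Optimality of $z_0$ gives
$$\langle\nabla f(x_0),z_0-x^*\rangle+h(z_0)-h(x^*)\le L\big[V_d(x^*,x_0)-V_d(x^*,z_0)-V_d(z_0,x_0)\big].$$
Convexity and (2) give
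$$f(z_0)-f(x^*)\le\langle\nabla f(x_0),z_0-x^*\rangle+LV_d(z_0,x_0).$$
Adding these yields $F(z_0)-F(x^*)+LV_d(x^*,z_0)\le LR$. Since $V_f\le LV_d$, we obtain
$$\Gamma(z_0)\le LR,\qquad\rho(x^*)=V_d(x^*,z_0)\le R. \tag{13}$$

With $\lambda_0=L$, define the Lyapunov function
$$T_t:=\Gamma(z_t)+\lambda_t\Big[\rho(z_t)+\frac12V_d(x^*,z_t)\Big].$$
Because $\nu_t=\lambda_t\le\lambda_{t-1}$, Lemma 2 and (13) imply
$$2\,\mathbb E T_t\le\mathbb ET_{t-1}+\lambda_tR .$$
We have $T_0\le\frac32LR\le2\lambda_0R$. If $\mathbb ET_{t-1}\le2\lambda_{t-1}R=3\lambda_tR$, then $\mathbb ET_t\le2\lambda_tR$. The error bound follows by induction, since $T_S\ge F(z_S)-F(x^*)$.

Initialization costs $n$ gradients. Epoch $t$ costs $n+2m_t$, where $m_t\le2\alpha\ell(3/2)^t+1$. The total is at most
$$(n+2)(S+1)+12\alpha\ell(3/2)^S.$$
For the stated $S$ we have $(3/2)^S\le3LR/\epsilon$. $\square$

## Appendix D: Proof of Theorem 2

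With $\lambda_t=0$ and $\nu_t=\mu$, Lemma 2 and (8) give
$$2\,\mathbb E\Gamma(z_t)\le\mathbb E\Big[\Gamma(z_{t-1})+\frac\mu2V_d(x^*,z_{t-1})\Big]\le\frac32\,\mathbb E\Gamma(z_{t-1}).$$
By (13), $\mathbb E\Gamma(z_S)\le(3/4)^SLR$. Both quantities in the maximum are at most $\Gamma(z_S)$. Each epoch costs at most $n+2+4\alpha\ell L/\mu$ gradients. $\square$

## Appendix E: Proof of Theorem 3

Both parts follow from one construction. It hides a path in a tree whose edges are labelled by codewords. A typical query reveals only one symbol of the next codeword.

**Lemma 3.** *Let $b\ge6$ and $1\le H\le2^b/64$ be integers, let $G$ divide $n$, and let $L,R>0$. There is a finite family of instances with common norm, $d$, $h$ and $x_0$, which satisfy Assumption 1 with $M=2^bL$ and $V_d(x^*,x_0)\le R$, and which have the following property. Every randomized algorithm making $N\le H\min\{n,Gb\}/30$ queries has, on some member of the family, expected error at least*
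$$\frac34\cdot\frac{LR}{320\,bGH}\,\ln\frac{2^b}{22H}. \tag{14}$$

**Proof.** Put
$$n'=n/G,\qquad r=\lceil28b/n'\rceil,\qquad c=2^{-b},\qquad\gamma=2^{-6b}.$$

*The code.* We use the Gilbert–Varshamov argument. By Hoeffding's inequality, a Hamming ball of radius $n'r/4$ contains at most a fraction $e^{-n'r/8}\le2^{-5b}$ of $\{0,1\}^{n'r}$. Greedy selection therefore gives a set $\mathcal C$ of $2^{5b}$ codewords at pairwise distance greater than $n'r/4$.

Split each $a\in\mathcal C$ into symbols $a[1],\dots,a[n']$ of $r$ bits each. Distinct codewords differ in at least $n'/4$ symbols. Note that $|\mathcal C|\gamma=c$.

*One block.* The feasible set is the probability simplex in $\mathbb R^{\mathcal C^H}$, and the initial point is uniform. For a prefix $w\in\mathcal C^t$, let $x(w)$ be the sum of the coordinates of $x$ whose index begins with $w$. Define
$$d(x)=\sum_{t=1}^H\sum_{w\in\mathcal C^t}(x(w)+\gamma)\ln(x(w)+\gamma),$$
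$$\|e\|^2=\frac12\sum_{t=1}^H\max_{w\in\mathcal C^{t-1}}\Big(\sum_{a\in\mathcal C}|e(wa)|\Big)^2 .$$
The domain of $d$ is given by $x(w)\ge-\gamma$ for all nonempty prefixes $w$. It contains the simplex in its interior, and $d$ has no subgradient on its boundary.

The Hessian form of $d$ at $x$ is $\sum_tq_t(e)$, where
$$q_t(e)=\sum_{w\in\mathcal C^t}\frac{e(w)^2}{x(w)+\gamma}.$$
For feasible $x$ and $w\in\mathcal C^{t-1}$, Cauchy–Schwarz gives $(\sum_a|e(wa)|)^2\le(x(w)+c)\,q_t(e)\le2q_t(e)$. Thus $d$ is 1-strongly convex on the simplex.

Let $\zeta(s)=0$ for $s\le c$, and $\zeta(s)=s\ln(s/c)-s+c$ for $s>c$. This function is convex and nondecreasing, and its derivative is Lipschitz. For a hidden path $\sigma=(\sigma_1,\dots,\sigma_H)\in\mathcal C^H$ and $i\in[n']$, set
$$\pi_{t,i}(x)=\sum_{a\in\mathcal C:\ a[i]\ne\sigma_t[i]}x(\sigma_{<t}\,a),\qquad f_i(x)=\frac L2\sum_{t=1}^H\zeta(\pi_{t,i}(x)).$$

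If $x$ is feasible and $\pi_{t,i}(x)>c$, Cauchy–Schwarz gives
$$\zeta''(\pi_{t,i}(x))\,\pi_{t,i}(e)^2\le\frac{\pi_{t,i}(x)+c}{\pi_{t,i}(x)}\,q_t(e)\le2q_t(e).$$
If $\pi_{t,i}(x)<c$, the left side is zero. Integrating twice along feasible segments yields $V_{f_i}\le LV_d$. Also, $\zeta''\le1/c$ almost everywhere and $\sum_t\pi_{t,i}(e)^2\le2\|e\|^2$. Hence $f_i$ is $2^bL$-smooth on the whole space.

All components are nonnegative and vanish at the vertex $x^*$ indexed by $\sigma$. Since every level has total mass one,
$$V_d(x^*,x_0)=\sum_{t=1}^H\sum_{w\in\mathcal C^t}(x^*(w)+\gamma)\ln\frac{x^*(w)+\gamma}{x_0(w)+\gamma}\le H(1+\gamma)\ln(1+1/\gamma)\le5bH.$$
Here we used that prefixes off the path contribute nonpositive terms.

Call a feasible point $x$ *bad* if $x(\sigma)\le1/2$. Every other leaf departs from $\sigma$ at one level, and there it is counted by at least $n'/4$ of the forms $\pi_{t,i}$. For bad $x$, therefore, $\frac1{n'}\sum_{i,t}\pi_{t,i}(x)\ge\frac18$. Jensen's inequality and $8e<22$ give
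$$\frac1{n'}\sum_{i=1}^{n'}f_i(x)\ge\frac{LH}2\,\zeta\Big(\frac1{8H}\Big)\ge\frac L{16}\ln\frac{2^b}{22H}. \tag{15}$$

*The full instance.* Take $G$ blocks with separate variables, separate hidden paths, and $n'$ components each. Add their DGFs and their squared norms, and let $h$ be the indicator of the product of simplices. Assumption 1 holds, $F(x^*)=0$, and $V_d(x^*,x_0)\le5bGH$. By (15), an output that is bad in at least $G/4$ blocks has error at least
$$\frac L{64}\ln\frac{2^b}{22H}. \tag{16}$$

*Counting transcripts.* Fix a deterministic algorithm. Consider a query to component $i$ of a block, where that block has feasible variable $x$ and path $\sigma$. Let $\tau\in\{0,\dots,H\}$ be the largest index with $x(\sigma_{\le\tau})>c$.

For $t\ge\tau+2$ we have $\pi_{t,i}(x)\le x(\sigma_{<t})\le c$, so these terms have zero value and gradient. The answer is thus determined by $\sigma_{\le\tau}$ and, if $\tau<H$, the symbol $\sigma_{\tau+1}[i]$.

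Encode each answer as follows.

1. Record that symbol in $r$ bits, using zeros if $\tau=H$.
2. Record one bit that says whether $\tau$ exceeds the largest value seen so far in this block, which is initially $0$.
3. If it does, record the position of $\sigma_{\le\tau}$ in the lexicographic list of nonempty prefixes $w$ with $x(w)>c$. This list has at most $H/c\le2^{2b}$ entries.

A decoder can simulate the algorithm from this record. When item 3 is absent, it already knows a prefix of $\sigma$ of length at least $\tau$, and it recovers $\tau$ from $x$. Item 3 occurs at most $H$ times per block.

Since $r+1\le30\max\{1,b/n'\}$ and $N\le GH\min\{n',b\}/30$, we have $(r+1)N\le bGH$. The number of possible outputs is therefore at most
$$2^{(r+1)N}\,2^{2bGH}\le2^{3bGH}.$$

An output puts mass greater than $1/2$ on at most one leaf in each block. So it has fewer than $G/4$ bad blocks for at most $2^G|\mathcal C|^{GH/4}$ choices of the paths. For independent uniform paths, the probability of fewer than $G/4$ bad blocks is at most
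$$2^{3bGH+G}\,|\mathcal C|^{-3GH/4}=2^{G-3bGH/4}<\frac14 .$$
Averaging over the random seed extends this bound to randomized algorithms. Some instance therefore has expected error at least $3/4$ of (16).

Finally, multiply $d$, the squared norm, and every $f_i$ by $R/(5bGH)$. This preserves $L$ and $M$, ensures $V_d(x^*,x_0)\le R$, and gives (14). $\square$

**Part 1.** Take $G=1$, $b=\lfloor\log_2(M/L)\rfloor$ and $H=\lfloor\kappa/2000\rfloor$. The hypothesis gives $b\ge21$, $H\ge1$ and $22H\le2^{b/2}$, so Lemma 3 applies. The quantity (14) is at least
$$\frac{3\ln2}{2560}\cdot\frac{LR}{H}>\epsilon .$$
Hence $N>H\min\{n,b\}/30$, which is the claimed bound.

**Part 2.** Put $\theta=Q/n$ and $L'=Q\epsilon/R$. The definition of $Q$ gives $L'\le L$ and $M/L'\ge\theta$. Apply Lemma 3 with $L'$ in place of $L$ and with
$$G=n,\qquad b=\lfloor\log_2\theta\rfloor,\qquad H=\lfloor\theta/(500b)\rfloor .$$
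Since $\theta\ge10^4$, we have $b\ge6$ and $1\le H\le2^b/64$. The instances belong to the given class because $L'\le L$ and $2^bL'\le M$. The logarithm in (14) exceeds $1$, so (14) is at least $\frac34\cdot\frac{500}{320}\,\epsilon>\epsilon$. Hence
$$N>\frac{nH}{30}=\Omega\Big(\frac Q{\log(Q/n)}\Big).\qquad\square$$
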